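# Pointwise Estimation of an Additive Model with Cross-Terms of Arbitrary Strength

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study an additive model with a known smooth link function whose cross-terms are products of unknown univariate functions, or sums of a fixed number of such products. The cross-terms may be arbitrarily small or absent. Suppose that the factors lie in a known Hölder ball of order $s>1$, the design density is bounded above and away from zero, and the errors have bounded conditional variance and an exponential moment. Then the minimax rate for a cross-term at an interior point is exactly $(\log\log n/n)^{s/(2s+1)}$, for any fixed numbers of covariates and factors. For a single product, the iterated logarithm disappears when the $L^2$ norm exceeds $n^{-2s/(4s+1)}$ by a certain power of $\log n$. It persists at a small multiple of $n^{-2s/(4s+1)}$. We also consider fixed $C^2$ factors multiplied by a coefficient $\lambda_n$, with continuous design density and error variance. The factors then have asymptotically normal estimators with rate $(n\lambda_n^2)^{2/5}$ whenever $n\lambda_n^2\to\infty$.

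## 1 Introduction

Products of univariate functions let the effect of one covariate depend on another without giving up one-dimensional convergence rates. Building on Horowitz and Mammen (2004), Ponomareva (2009, Theorem 3) states that the $C^2$ factors of a cross-term $h_1(x^1)h_2(x^2)$ can be estimated at a point with an asymptotically normal error of order $n^{-2/5}$. That theorem holds the cross-term fixed and different from zero. It gives no guarantee when the interaction may be small or absent.

We remove this restriction and allow any fixed number of factors. For factors with two bounded derivatives, and under the regularity conditions of Section 3, our results are as follows.

1. The minimax error for a cross-term at an interior point is of exact order $(\log\log n/n)^{2/5}$. Thus no estimator attains $n^{-2/5}$ uniformly. The same rate holds for sums of a fixed number of products.
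2. For a single product of two factors, our estimator attains $n^{-2/5}$ uniformly over cross-terms with $L^2$ norm at least $Cn^{-4/9}(\log n)^{4/3}$. No estimator does so over cross-terms with norm at least $cn^{-4/9}$.
3. If fixed $C^2$ factors are multiplied by $\lambda_n$, they can be estimated with a normal limit whenever $n\lambda_n^2\to\infty$, without knowledge of $\lambda_n$. Consistency is impossible when $n\lambda_n^2$ stays bounded. Constant $\lambda_n$ is Ponomareva's setting, and we need only a continuous design density where she assumes two derivatives.

Section 2 describes the model, earlier work and the estimators. Section 3 states the results, Section 4 discusses the bandwidth, and Section 5 concludes. The proofs are in the Appendix.

## 2 The Model

Let $X_i\in[0,1]^d$ and

$$Y_i=F(g(X_i))+U_i,\qquad g=\mu+\sum_{S\in\mathcal S}g_S,\qquad g_S(x)=\sum_{p=1}^R\prod_{j\in S}h_{Spj}(x^j).\tag{1}$$

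The link $F$ is known. So is $\mathcal S$, a family of nonempty subsets of $\{1,\dots,d\}$ that contains all singletons. The singletons give the additive components, and the other sets give the cross-terms. Ponomareva's models have $R=1$ and $|S|\le2$.

Fix $s>1$ and $B\ge2$. Let $\mathcal H$ consist of the functions on $[0,1]$ with integral zero whose derivatives of orders $0,\dots,\lceil s\rceil-1$ are bounded by $B$, the last being Hölder continuous with exponent $s-\lceil s\rceil+1$ and constant $B$. Let $\mathcal G_S$ be the set of functions $g_S$ in (1) with all factors in $\mathcal H$. The numbers $d,R,s,B$ are fixed and known. Norms and inner products refer to Lebesgue $L^2$ unless marked otherwise.

Several related problems have been studied. Sperlich, Tjøstheim and Yang (2002) estimate unrestricted pairwise interactions at a bivariate rate. Lin (2000) shows that interactions in tensor product spaces cost only a logarithmic factor in integrated risk. Horowitz and Mammen (2007) obtain univariate rates in integrated loss for a broad class of models built from univariate functions. These results do not determine the pointwise risk in (1). Rebelles (2015) treats pointwise estimation of product densities, but there the factors are marginal densities and cannot be weak. Bachmayr, Dahmen, DeVore and Grasedyck (2014) recover a single product from noiseless evaluations.

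Nonconvexity of the parameter space can add a logarithm to the risk for a linear functional (Cai and Low, 2004). Unknown index directions cost a power of $\log n$ in this way (Lepski and Serdyukova, 2014; Serdyukova, 2026). In (1) the directions are known, and the loss has another source. The product of two bumps with widths $b_1,b_2$ has height of order $(b_1b_2)^s$ and squared norm of order $(b_1b_2)^{2s+1}$. Both depend only on the area $b_1b_2$, and there are about $\log n$ orthogonal shapes of the relevant area. Searching among them costs $\log\log n$. We prove that nothing more is lost. To our knowledge, this rate for (1) and the transition in the interaction strength are new.

### 2.1 Two-Step Estimator

**Identification.** Let $L_0^2(S)$ be the space of square integrable functions of $(x^j)_{j\in S}$ that integrate to zero in each of these variables. Let $L^2_0(\emptyset)$ be the constants. These spaces are mutually orthogonal, so $\mu$ and every $g_S$ are identified. The individual factors need a scale normalization, and they are not identified when $g_S=0$. Our uniform results therefore concern $g_S$.

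Let $P_k$ be the orthogonal projection onto the functions with integral zero that are polynomials of degree less than $s$ on each of the $2^k$ dyadic intervals. Put $P_{-1}=0$ and $\Delta_k=P_k-P_{k-1}$. For $k\in\mathbb N_0^S$, put $|k|=\sum_jk_j$ and $\Delta_k=\bigotimes_{j\in S}\Delta_{k_j}$. A tensor product of operators over $S$ is always understood to integrate out the variables outside $S$. Let $V_l$ be spanned by the constants and the ranges of all $\Delta_k$ with $k\in\mathbb N_0^S$, $S\in\mathcal S$ and $|k|\le l$. Set

$$J_0=\Big\lceil\frac{\log_2n}{2s+1}\Big\rceil,\qquad J=\Big\lceil\frac{s+1}{4s}\log_2n\Big\rceil.$$

Divide the sample into three blocks $I_1,I_2,I_3$ of size $m=\lfloor(n-n/\log n)/3\rfloor$ and a remaining block $I_0$.

**Step 1: Series Estimator.** Let $\tilde g$ minimize $\sum_{i\in I_0}\{Y_i-F(v(X_i))\}^2$ over $v\in V_{J_0}$ with $\|v\|_\infty\le1+B+R\sum_SB^{|S|}$. For $a=1,2,3$, let $\hat g_a$ be the minimizer of smallest norm, over $v\in V_J$, of

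$$\sum_{i\in I_a}\big\{Y_i-F(\tilde g(X_i))-F'(\tilde g(X_i))(v-\tilde g)(X_i)\big\}^2.$$

The idea of an undersmoothed series first step comes from Horowitz and Mammen (2004). Ours does not impose the product structure, so it remains stable when a cross-term vanishes.

**Step 2: Estimator of a Cross-Term.** Fix $x\in[0,1]^d$ and $S\in\mathcal S$, and write $r=|S|$. Let $e_{jl}$ be the element of the range of $\Delta_l$ defined by $\langle v,e_{jl}\rangle=2^{-l/2}(\Delta_lv)(x^j)$. Put $e_k=\bigotimes_{j\in S}e_{jk_j}$ and $\theta_k(v)=\langle v,e_k\rangle$. Then

$$v(x)=\sum_{k\in\mathbb N_0^S}2^{|k|/2}\theta_k(v),\qquad v\in\mathcal G_S.\tag{2}$$

For a projection $\Pi$ specified below, let $y_k=\langle\hat g_3,\Pi e_k\rangle$ if $|k|\le J$, and $y_k=0$ otherwise. Define

$$\mathcal D(v)=\sup_k\Big(\sqrt n\,|y_k-\theta_k(v)|-\big||k|-J_0\big|\Big)_+.$$

Our estimator is $\check g_S(x)=\check v(x)$, where $\check v\in\mathcal G_S$ satisfies $\mathcal D(\check v)\le1+\inf_{\mathcal G_S}\mathcal D$. For measurability, take the first such element of a fixed countable $L^2$-dense subset of $\mathcal G_S$.

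If $R>1$ or $r=1$, take $\Pi=I$. Otherwise we test whether the cross-term is strong. Let $\Lambda_j$ be the orthogonal projection onto the span of $e_{j0},\dots,e_{jJ}$, and put

$$A_j=\Lambda_j+\sum_{l=0}^J2^{-l/2}\Delta_l,\qquad \hat Q=\Big\langle\hat g_1,\Big(\bigotimes_{j\in S}A_j\Big)\hat g_2\Big\rangle.$$

Define an operator $\hat M_j$ on the range of $\Lambda_j$ by letting $\langle p,\hat M_jp'\rangle$ be the expression for $\hat Q$ with $A_j$ replaced by $v\mapsto\langle p',v\rangle p$. Let $E_j$ be the projection onto a leading left singular vector $\hat u_j$ of $\hat M_j$, with $\|\hat u_j\|=1$. Set

$$\hat\Pi=\sum_{T\subset S,\ |T|\le1}\ \bigotimes_{j\in T}(I-E_j)\otimes\bigotimes_{j\in S\setminus T}E_j.$$

This is the orthogonal projection onto the tangent space of the set of products at $\bigotimes_j\hat u_j$. Related spectral projections are used for inference on low-rank matrices (Xia and Yuan, 2021). Take $\Pi=\hat\Pi$ if $n\hat Q\ge J^{r+1}$, and $\Pi=I$ otherwise.

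**Step 2′: Estimator of a Factor.** Suppose that $r\ge2$ and $g_S=\lambda\prod_{j\in S}h_j$. Fix the scales by $\langle h_j,\nu_j\rangle=1$, where the $\nu_j\in L^2$ are known and have integral zero. We estimate $h_j(u)$ by weighted marginal integration, an idea of Linton and Nielsen (1995) and Fan, Härdle and Mammen (1998).

Write $x=(x^j,z)$ and

$$\mathcal N_j=\bigoplus_{T\in\mathcal S:\ j\in T\ne S}L^2_0(T\setminus\{j\}).$$

Let $K$ be bounded and supported in $[-1,1]$, with $\int K=1$ and $\int vK(v)\,dv=0$. If $u$ is an endpoint, take $K$ supported on the side facing the interval. Put $K_b(v)=b^{-1}K((v-u)/b)$ and $K_b^0=K_b-\int_0^1K_b$. Let $\hat f$ be the histogram of the covariates in $I_0$ on cubes of side $1/\lceil\log n\rceil$, clipped to $[1/B,B]$. Put $\hat\omega(z)=F'(\tilde g(u,z))^2\hat f(u,z)$.

For $a=1,2,3$, compute the following.

- Let $\hat n_a=1+n\langle\hat g_a,\bigotimes_{i\in S}\nu_i\rangle^2$ and $\hat b_a=C_b\hat n_a^{-1/5}$, where $C_b>0$ is a constant.
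- Let $l$ be the largest integer with $2^{lr}\le\hat n_a^{1/2}$. View $(\bigotimes_{i\in S}P_l)\hat g_a$ as a kernel in $(x^j,z)$, and let $\hat H_a(z)$ be a leading right singular function of norm one.
- Let $\hat t_a$ be the residual from the $\hat\omega$-weighted $L^2$ projection of $\hat H_a$ on $\mathcal N_j$, and put $\hat\chi_a=\hat\omega\hat t_a$.

With $\hat g_4=\hat g_1$, and with a ratio set to zero if its denominator vanishes, define

$$\hat h_j(u)=\frac13\sum_{a=1}^3\frac{\langle\hat g_{a+1},K^0_{\hat b_a}\otimes\hat\chi_a\rangle}{\langle\hat g_{a+1},\nu_j\otimes\hat\chi_a\rangle}.\tag{3}$$

## 3 Results

**Assumption 1.** The observations are i.i.d. and satisfy (1), with $|\mu|\le B$ and $g_S\in\mathcal G_S$ for all $S\in\mathcal S$.

**Assumption 2.** $X$ has a density $f$ on $[0,1]^d$ with $1/B\le f\le B$. Moreover $E[U|X]=0$, $E[U^2|X]\le B$ and $Ee^{|U|/B}\le B$.

**Assumption 3.** $F$ is twice continuously differentiable and $F'>0$.

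For a fixed link, let $\mathcal P$ be the class of distributions satisfying these assumptions. Let $\mathcal P_S(\lambda)$ be the subclass with $\|g_S\|\ge\lambda$. The first theorem controls all linear functionals of the first step.

**Theorem 1.** *Under Assumptions 1–3, $\hat g_a=g+\xi_a+\rho_a$, where $\xi_a$ and $\rho_a$ depend on the data only through $I_0\cup I_a$, and $\|\rho_a\|=o_p(n^{-1/2})$ uniformly over $\mathcal P$. Conditionally on the observations outside $I_a$, for every $\phi\in L^2$,*

*(a) $E\langle\xi_a,\phi\rangle^2\le C\|\phi\|^2/n$;*

*(b) $P\big(|\langle\xi_a,\phi\rangle|>C\tau\|\phi\|/\sqrt n\big)\le2e^{-\tau^2}$ for $1\le\tau\le\log n$.*

The next two theorems give the minimax rates.

**Theorem 2 (Uniform rates).** *Let Assumptions 1–3 hold, and fix $x\in[0,1]^d$ and $S\in\mathcal S$ with $|S|=r$.*

*(a) Uniformly over $\mathcal P$,*

$$\check g_S(x)-g_S(x)=O_p\Big(\Big(\frac{\log\log n}{n}\Big)^{s/(2s+1)}\Big).$$

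*(b) If $r=1$, the error is $O_p(n^{-s/(2s+1)})$ uniformly over $\mathcal P$.*

*(c) If $R=1$ and $r\ge2$, there is a constant $C_0$ such that the error is $O_p(n^{-s/(2s+1)})$ uniformly over*

$$\mathcal P_S\Big(C_0\big\{(\log n)^{r+1}/n\big\}^{2s/(4s+1)}\Big).$$

**Theorem 3 (Lower bounds).** *Let Assumption 3 hold, $x\in(0,1)^d$, and $S\in\mathcal S$ with $|S|\ge2$. There is $c>0$ such that, with infima over all estimators,*

$$\text{(a)}\quad\liminf_{n}\ \inf_{\hat T}\ \sup_{P\in\mathcal P_S(cn^{-2s/(4s+1)})}P\Big(|\hat T-g_S(x)|\ge c\Big(\frac{\log\log n}n\Big)^{s/(2s+1)}\Big)\ge\frac12,$$

$$\text{(b)}\quad\liminf_{n}\ \inf_{\hat T}\ \sup_{P\in\mathcal P_S(c)}P\big(|\hat T-g_S(x)|\ge cn^{-s/(2s+1)}\big)>0.$$

*Both bounds hold even if $X$ is uniform, $g=g_S$ is a single product, and $U$ is standard normal and independent of $X$. If $0<F<1$, they also hold for binary responses.*

The estimator $\int\hat g_3+\sum_S\check g_S(x)$ inherits the rate in Theorem 2(a). Hence, if $\mathcal S$ contains a cross-term, $(\log\log n/n)^{s/(2s+1)}$ is also the minimax rate over $\mathcal P$ for $g(x)$ and $F(g(x))$ at interior points.

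For the distribution theory we fix the shapes of the factors and let the strength vary.

**Assumption 4.** We have $s=2$ and $g_S=\lambda_n\prod_{j\in S}h_j$ with $|S|\ge2$. The $h_j$ are fixed $C^2$ functions with $\int h_j=0$ and $\langle h_j,\nu_j\rangle=1$. The sequence $\lambda_n$ converges, possibly to zero, and $n\lambda_n^2\to\infty$. The other terms of $g$ are fixed, $f$ is fixed and continuous, and $E[U^2|X=\cdot\,]$ converges uniformly to a continuous function $\sigma^2>0$.

Let $g_\infty=\lim_ng$. For $j\in S$ and $u\in[0,1]$, put $H=\prod_{i\in S\setminus\{j\}}h_i$ and $\omega(z)=F'(g_\infty(u,z))^2f(u,z)$. Let $t$ be the residual from the $\omega$-weighted projection of $H$ on $\mathcal N_j$. It is nonzero, because $H\neq0$ is orthogonal to $\mathcal N_j$ in Lebesgue $L^2$. Define

$$A_K=\int v^2K(v)\,dv,\qquad B_K=\int K^2,\qquad \Omega_j(u)=\frac{\int t(z)^2\sigma^2(u,z)\omega(z)\,dz}{\big(\int t^2\omega\big)^2}.$$

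**Theorem 4 (Asymptotic normality for weak cross-terms).** *Under Assumptions 1–4,*

$$(n\lambda_n^2)^{2/5}\{\hat h_j(u)-h_j(u)\}\xrightarrow{d}N\big(\tfrac12C_b^2A_Kh_j''(u),\ C_b^{-1}B_K\Omega_j(u)\big).$$

*For finitely many distinct pairs $(j,u)$ with $j\in S$, the convergence is joint and the limits are independent.*

The condition $n\lambda_n^2\to\infty$ cannot be dropped. With standard normal errors, replacing $h_j$ by another admissible factor changes the law of the sample by a Kullback–Leibler divergence $O(n\lambda_n^2)$. If this stays bounded and the two factors differ at $u$, no estimator is consistent under both.

When $S$ is the only cross-term involving $x^j$, we have $t=H-\int H\omega/\int\omega$. Then $\Omega_j(u)$ is the sandwich variance for the coefficient of $H$ in a local least squares fit on $(1,H)$. This is the fit available to an oracle that knows all the functions of the other covariates. Our estimator and scale normalization differ from Ponomareva's, and so do the limiting constants. We do not use her theorem.

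## 4 Bandwidth selection

If $A_Kh_j''(u)\ne0$, the second moment of the limit in Theorem 4 is smallest at

$$C_b=\Big[\frac{B_K\Omega_j(u)}{A_K^2h_j''(u)^2}\Big]^{1/5}.$$

The corresponding bandwidth has order $|\lambda_n|^{-2/5}n^{-1/5}$, so a weaker cross-term calls for a wider window. The quantity $\hat n_a$ makes this adjustment from the data. Step 2 needs no bandwidth.

## 5 Conclusion

Under Assumptions 1–3, allowing arbitrarily weak cross-terms costs exactly an iterated logarithm in pointwise estimation. For a single product, the cost disappears near the strength $n^{-2s/(4s+1)}$. We locate this transition only up to a power of $\log n$. Theorem 4 is not claimed to be uniform over the shapes of the factors. The estimators involve nonconvex minimization, and we make no claim about their computational cost.

## 6 Appendix

Constants $c,C$ do not depend on $n$. In the proofs of Theorems 1 and 2, all constants and stochastic orders are uniform over $\mathcal P$.

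Taylor's theorem and the equivalence of norms on polynomials of bounded degree give

$$\|h-P_lh\|_\infty+\|\Delta_lh\|_\infty\le C2^{-ls}\quad(h\in\mathcal H),\qquad\|P_lv\|_\infty\le C2^{l/2}\|v\|.\tag{4}$$

These bounds justify (2). They also give $\|e_{jl}\|\le C$, and $|\theta_k(v)|\le C2^{-(s+1/2)|k|}$ for $v\in\mathcal G_S$. For fixed $j$, the $e_{jl}$ are mutually orthogonal. Taking tensor products and summing over $k$, we get for $l\ge1$

$$\dim V_l+\sup_{0\ne v\in V_l}\frac{\|v\|_\infty^2}{\|v\|^2}\le C2^ll^d,\qquad\|g-P_{V_l}g\|_\infty\le C2^{-ls}l^d.\tag{5}$$

Let $U'=U1\{|U|\le\log^2n\}-E[U1\{|U|\le\log^2n\}|X]$. Then $E[U'|X]=0$ and $|U'|\le2\log^2n$. The conditional second moments of $U'$ and $U-U'$ are at most $B$, and $E(U-U')^2=o(n^{-2})$.

### Proof of Theorem 1

**Lemma 5.** $\|\tilde g-g\|_\infty=o_p(1)$ *and* $\|(\tilde g-g)^2\|=o_p(n^{-1/2})$.

*Proof.* For $v$ in the set over which $\tilde g$ is chosen, put $\delta_v=F(v)-F(g)$ and $W_v=\delta_v(X)^2-2U'\delta_v(X)$. Then $|W_v|\le C\log^2n$, $EW_v\asymp\|v-g\|^2$ and $\operatorname{Var}W_v\le CEW_v$.

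Let $D=\dim V_{J_0}$. The set has an $n^{-2}$-net in the supremum norm with at most $e^{CD\log n}$ elements. By Bernstein's inequality and a union bound, with probability tending to one the averages $\bar W_v$ over $I_0$ satisfy

$$|\bar W_v-EW_v|\le\tfrac12EW_v+CD\log^4n/n\qquad\text{for all }v.$$

The averaged least squares criterion differs from $\bar W_v$ by a term free of $v$ and a term that is uniformly $o_p(1/n)$. For large $n$, the function $P_{V_{J_0}}g$ is admissible. Comparing $\tilde g$ with it, and then using (5), gives

$$\|\tilde g-g\|=O_p\big(n^{-\frac{s}{2s+1}}\log^Cn\big),\qquad\|\tilde g-g\|_\infty=O_p\big(n^{-\frac{s-1/2}{2s+1}}\log^Cn\big).$$

The product of these rates is $o(n^{-1/2})$ because $s>1$. □

Write $V=V_J$, and let $p(x)\in V$ represent evaluation at $x$. Since $1/(2s)<(s+1)/(4s)<1/2$, (5) gives, for some $\eta>0$,

$$\sup_x\|p(x)\|^2\le Cn^{1/2-\eta},\qquad\|g-P_Vg\|_\infty=o(n^{-1/2}).$$

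Put $w_i=F'(\tilde g(X_i))$, and define $\hat G$ on $V$ by

$$\langle v,\hat Gv'\rangle=\frac1m\sum_{i\in I_a}w_i^2v(X_i)v'(X_i).$$

Its conditional mean $G$ given $I_0$ has spectrum in $[2c_0,C]$ for a constant $c_0>0$. In the Hilbert–Schmidt norm,

$$E\|\hat G-G\|_{HS}^2\le C\sup_x\|p(x)\|^4/m\to0.\tag{6}$$

Thus the event $\mathcal E=\{\hat G\ge c_0I\}$ has probability tending to one. Define

$$\xi_a=1_{\mathcal E}\,\hat G^{-1}\frac1m\sum_{i\in I_a}w_iU_i'p(X_i),\qquad\rho_a=\hat g_a-g-\xi_a.\tag{7}$$

The response in the linear regression defining $\hat g_a$ is

$$Y_i-F(\tilde g(X_i))+w_i\tilde g(X_i)=w_i(P_Vg)(X_i)+U_i'+\delta_i,$$

where $|\delta_i|\le|U_i-U_i'|+C(\tilde g-g)^2(X_i)+C\|g-P_Vg\|_\infty$. Lemma 5 and Markov's inequality, applied given $I_0$, yield $m^{-1}\sum\delta_i^2=o_p(1/n)$. Least squares contracts the empirical norm. Hence, on $\mathcal E$,

$$\|\rho_a\|\le\|g-P_Vg\|+c_0^{-1/2}\Big(\frac1m\sum\delta_i^2\Big)^{1/2}=o_p(n^{-1/2}).$$

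Now condition on the other blocks and on the covariates in $I_a$. On $\mathcal E$, the variable $\langle\xi_a,\phi\rangle$ is a sum of independent centered terms. Its variance is at most

$$Bm^{-1}\langle P_V\phi,\hat G^{-1}P_V\phi\rangle\le C\|\phi\|^2/n,$$

and each term is bounded by $Cn^{-3/4}\|\phi\|$. This proves (a), and Bernstein's inequality proves (b). □

### Proof of Theorem 2

The series (2) has about $l^{r-1}$ terms with $|k|=l$, so bounding them one at a time would lose a power of $\log n$. The first lemma avoids this loss. Its choice of slices is the classical maximal-volume device; see Goreinov and Tyrtyshnikov (2001).

**Lemma 6.** *Let $(D_k)_{k\in\mathbb N_0^r}$ be a sum of $R'$ arrays of the form $\prod_ja_j(k_j)$. Suppose that $|D_k|\le q^{||k|-l_*|}$ for all $k$, where $0<q<1$ and $l_*\in\mathbb R$. Then $\sum_k|D_k|$ is bounded by a constant depending only on $r,R',q$.*

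*Proof.* We may assume $D\ne0$. Fix $j$. The slices $(D_k)_{k_j=i}$, $i\ge0$, form a bounded set in the supremum norm and span a space of dimension $R_j\le R'$. Fix a basis of this space. Choose $R_j$ slices whose determinant in that basis is, in absolute value, at least half the supremum over all choices. Let $\mathcal I_j$ be the set of their indices.

By Cramer's rule, every slice is a linear combination of the chosen ones with coefficients bounded by 2. Therefore

$$|D_k|\le2\sum_{i\in\mathcal I_j}q^{||k|-l_*+i-k_j|}.$$

Let $d_j$ be the distance from $k_j$ to $\mathcal I_j$. Either $||k|-l_*|\ge d_j/2$, or every exponent in this sum is at least $d_j/2$. In both cases $|D_k|\le2R'q^{d_j/2}$. Taking the geometric mean of these bounds over $j$ and summing gives

$$\sum_k|D_k|\le2R'\Big(R'\sum_{i\in\mathbb Z}q^{|i|/(2r)}\Big)^r.\qquad\square$$

The next lemma bounds a modulus of continuity, in the spirit of Donoho and Liu (1991).

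**Lemma 7.** *If $v,v'\in\mathcal G_S$, $M\ge1$ and $\max\{\mathcal D(v),\mathcal D(v')\}\le M$, then $|v(x)-v'(x)|\le C(M^2/n)^{s/(2s+1)}$.*

*Proof.* Define $l_*$ by $2^{l_*(2s+1)}=n/M^2$, so that $|l_*-J_0|\le CM$. The array $D_k=2^{|k|/2}\theta_k(v-v')$ is a sum of $2R$ product arrays. For $|k|\ge l_*$, smoothness gives $|D_k|\le C2^{-sl_*}2^{-s(|k|-l_*)}$. For $|k|<l_*$, the hypothesis gives

$$|D_k|\le\frac{2^{1+|k|/2}}{\sqrt n}\big(M+\big||k|-J_0\big|\big)\le C2^{-sl_*}\,2^{-(l_*-|k|)/2}(1+l_*-|k|).$$

Thus $|D_k|\le C2^{-sl_*}2^{-||k|-l_*|/4}$ for all $k$. Apply Lemma 6 and (2). □

For the last lemma, let $R=1$, $r\ge2$ and $g_S=\bigotimes_jh_j$ with $h_j\in\mathcal H$. Put $q_j=\langle h_j,A_jh_j\rangle$ and $Q=\prod_jq_j$.

**Lemma 8.** *(i) $n(\hat Q-Q)=O_p(\sqrt{nQ}+J^{r/2})$.*

*(ii) Uniformly over distributions with $nQ\ge J^{r+1}/2$,*

$$\max_{|k|\le J}|\langle g,(I-\hat\Pi)e_k\rangle|=O_p(n^{-1/2}).$$

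*(iii) If $\|g_S\|\ge n^{-1/2}$ and $n$ is large, then $Q\ge c\|g_S\|^{(4s+1)/(2s)}$.*

*Proof.* With probability tending to one, $\hat g_a-g$ equals $\zeta_a=\xi_a+\rho_a1\{\|\rho_a\|\le n^{-1/2}\}$. Given $I_0$, the variables $\zeta_1,\zeta_2$ are independent and satisfy $E\langle\zeta_a,\phi\rangle^2\le C\|\phi\|^2/n$. For a deterministic operator $\Gamma$ of finite rank, conditioning on $\zeta_2$ gives

$$E\langle\zeta_1,\Gamma\zeta_2\rangle^2\le Cn^{-1}E\|\Gamma\zeta_2\|^2\le Cn^{-2}\|\Gamma\|_{HS}^2.$$

Hence

$$E\big\{\langle g+\zeta_1,\Gamma(g+\zeta_2)\rangle-\langle g,\Gamma g\rangle\big\}^2\le C\frac{\|\Gamma g\|^2+\|\Gamma^*g\|^2}{n}+C\frac{\|\Gamma\|^2_{HS}}{n^2}.\tag{8}$$

We have $0\le A_j\le2I$, so $\|A_jh_j\|^2\le2q_j$. Also $\|A_j\|_{HS}^2\le CJ$, because $\Delta_l$ has rank at most $C2^l$. The operators defining $\hat Q$ and $\hat M_j$, and their adjoints, annihilate every term of $g$ except $g_S$. Taking $\Gamma=\bigotimes_jA_j$ in (8) proves (i).

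For (ii), put $\alpha_j=\Lambda_jh_j$ and $\epsilon_j=\|(I-E_j)\alpha_j\|$. The noiseless version of $\hat M_j$ is $M_j=(Q/q_j)\langle\alpha_j,\cdot\rangle\alpha_j$. It has rank at most one and norm $\kappa_j=Q\|\alpha_j\|^2/q_j$. Apply (8) to each entry of $\hat M_j$ in an orthonormal basis, which has at most $J+1$ elements. Summing over the entries gives

$$\|\hat M_j-M_j\|_{HS}^2=O_p\big(J\kappa_j/n+J^{r+1}/n^2\big).$$

The operator norm of $(I-E_j)\hat M_j$ is the second singular value of $\hat M_j$, which is at most $\|\hat M_j-M_j\|_{HS}$. So $(I-E_j)M_j$ has operator norm at most $2\|\hat M_j-M_j\|_{HS}$. It follows that

$$\frac Q{q_j}\epsilon_j^2\le\min\Big\{\kappa_j,\ \frac{4\|\hat M_j-M_j\|_{HS}^2}{\kappa_j}\Big\}=O_p\big(J^{(r+1)/2}/n\big).$$

Here we use the first bound when $\kappa_j\le J^{(r+1)/2}/n$, and the second otherwise.

The projection $I-\hat\Pi$ is given by the sum defining $\hat\Pi$, taken over $|T|\ge2$ instead. Since $\|\alpha_l\|^2\le q_l$,

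$$\Big\|(I-\hat\Pi)\bigotimes_j\alpha_j\Big\|^2\le\sum_{i<j}\epsilon_i^2\epsilon_j^2\prod_{l\ne i,j}q_l=O_p\Big(\frac{J^{r+1}}{n^2Q}\Big)=O_p(1/n).$$

For $|k|\le J$, both $e_k$ and $\hat\Pi e_k$ lie in the range of $\bigotimes_j\Lambda_j$. Therefore $\langle g,(I-\hat\Pi)e_k\rangle=\langle(I-\hat\Pi)\bigotimes_j\alpha_j,e_k\rangle$, and (ii) follows.

For (iii), let $l\ge0$ be the smallest integer with $C2^{-ls}\le\|h_j\|/2$, where $C$ is the constant in (4). Since $\|h_j\|\ge B^{1-r}n^{-1/2}$ and $2^{-Js}=o(n^{-1/2})$, we have $l\le J$ for large $n$. Minimality of $l$ and $\|h_j\|\le B$ give $2^{-ls}\ge c\|h_j\|$. Therefore

$$q_j\ge2^{-l/2}\|P_lh_j\|^2\ge c\|h_j\|^{2+1/(2s)}.$$

Multiplying over $j$ proves (iii). □

We now prove the theorem. By Lemma 7 with $M=1+\mathcal D(g_S)$, it suffices to bound $\mathcal D(g_S)$. The indices with $|k|>J$ contribute at most $C\sqrt n\,2^{-Js}=o(1)$. For $|k|\le J$,

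$$y_k-\theta_k(g_S)=\langle\xi_3,\Pi e_k\rangle+\langle\rho_3,\Pi e_k\rangle-\langle g,(I-\Pi)e_k\rangle.\tag{9}$$

The middle term is $o_p(n^{-1/2})$ uniformly in $k$. We bound $\mathcal D(g_S)$ for each of the two projections, without conditioning on the test.

*The identity.* The last term in (9) vanishes. Theorem 1(b), with a union bound over at most $(J+1)^r$ indices, gives $\mathcal D(g_S)=O_p(\sqrt{\log\log n})$.

*The projection $\hat\Pi$, when $nQ\ge J^{r+1}/2$.* The last term in (9) is $O_p(n^{-1/2})$ uniformly in $k$, by Lemma 8(ii). If $|k|=l$, any $r-1$ coordinates of $k$ determine the remaining one. Bessel's inequality therefore gives, for every $l$,

$$\sum_{|k|=l}\|\hat\Pi e_k\|^2\le C\sum_{j\in S}\sum_{|k|=l}\prod_{i\ne j}\langle\hat u_i,e_{ik_i}\rangle^2\le C.\tag{10}$$

The projection does not depend on $I_3$. By Theorem 1(a), (10) and Chebyshev's inequality, for $\tau\ge1$,

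$$P\Big(\sup_k\big\{\sqrt n|\langle\xi_3,\hat\Pi e_k\rangle|-\big||k|-J_0\big|\big\}>\tau\Big)\le\sum_{l\ge0}\frac{C}{(\tau+|l-J_0|)^2}\le\frac C\tau.$$

Thus $\mathcal D(g_S)=O_p(1)$.

If $nQ<J^{r+1}/2$, Lemma 8(i) shows that the identity is chosen with probability tending to one. Together with the two bounds above, this proves (a). If $r=1$, the bound (10) holds for the identity, and the same argument proves (b). In case (c), Lemma 8(iii) gives $nQ\ge2J^{r+1}$ if $C_0$ is large. Then $\hat\Pi$ is chosen with probability tending to one, which proves (c). □

### Proof of Theorem 3

We mix over the shapes of a product of two bumps. To make the norm large, we add oscillations with random signs, as in lower bounds for signal detection (Ingster and Suslina, 2003).

Assume $\{1,2\}\subset S$. For the other $j\in S$, fix $h_j\in\mathcal H$ with $h_j(x^j)\ne0$. Take $f=1$ and $g=g_S=\prod_{j\in S}h_j$. Normal and binary responses both satisfy Assumption 2, since $B\ge2$.

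*Building blocks.* Let $\psi$ be smooth, supported in $[-1,1]$ and equal to one on $[-1/2,1/2]$, with $\int\psi=0$. For $j=1,2$ and large $l$, put

$$\psi_{jl}(u)=2^{-ls}\psi(2^l(u-x^j)).$$

These functions are orthogonal for different $l$, since the wider one is constant on the support of the narrower one.

Let $\varphi_{ki}(u)=2^{k/2}\varphi(2^ku-i)$ be orthonormal wavelets, where $\varphi$ has compact support, integral zero and $\lceil s\rceil$ continuous derivatives (Daubechies, 1988). For $j=1,2$, fix a nondegenerate closed interval in $(0,1)\setminus\{x^j\}$. Let $\mathcal I_{jk}$ index the level-$k$ wavelets supported in it. For large $k$ we have $c2^k\le|\mathcal I_{jk}|\le2^k$.

*The prior.* Put $L=\log\log n$, and let $J'$ be the smallest integer with $2^{-J'(2s+1)}\le L/n$. Let $k(l)$ be the smallest integer with

$$2^{-k(l)(2s+1/2)}\le2^{-l(2s+1)}/\sqrt L.\tag{11}$$

For large $n$, $k(l)\ge l$, and $k(l)$ is strictly increasing in $l$.

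Draw $l_1$ uniformly from the integers in $[J'/3,2J'/3]$, and set $l_2=J'-l_1$ and $k_j=k(l_j)$. With independent uniform signs $\eta_{ji}$, let

$$h_j=\varepsilon\psi_{jl_j}+\varepsilon2^{-k_j(s+1/2)}\sum_{i\in\mathcal I_{jk_j}}\eta_{ji}\varphi_{k_ji},\qquad j=1,2.$$

Wavelets at one level have bounded overlap, so $h_j\in\mathcal H$ for a small constant $\varepsilon$. For large $n$, the bumps and the wavelets have disjoint supports. Thus $\|h_j\|\ge c2^{-k_js}$, and (11) gives $2^{-(k_1+k_2)(2s+1/2)}\asymp1/n$. Every draw therefore satisfies

$$\|g\|\ge cn^{-2s/(4s+1)},\qquad|g(x)|\asymp\|g\|_\infty\asymp(L/n)^{s/(2s+1)}.\tag{12}$$

The value $g(x)$ is the same for all draws.

*The mixture.* Let $\mathbb P_0$ be the law of the sample when $g=0$, and let $\mathbb P_+$ be the mixture under the prior. For two draws $g,g'$, put $\delta=F(g)-F(0)$ and $\delta'=F(g')-F(0)$. Consider the null expectation of the product of their likelihood ratios for one observation. It equals $\int e^{\delta\delta'}$ for normal errors, and $1+\int\delta\delta'/\{F(0)(1-F(0))\}$ for binary responses. In both cases it is

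$$1+\gamma\langle g,g'\rangle+O\big((L/n)^{3s/(2s+1)}\big)$$

for a constant $\gamma>0$. The remainder is $o(1/n)$ because $s>1$. Hence, for independent draws,

$$1+\chi^2(\mathbb P_+,\mathbb P_0)\le(1+o(1))\,E\exp\{n\gamma\langle g,g'\rangle\}.$$

If the two draws have different values of $l_1$, their first factors are orthogonal, and $\langle g,g'\rangle=0$. If they have the same value, put $W_j=|\mathcal I_{jk_j}|^{-1/2}\sum_i\eta_{ji}\eta'_{ji}$. By (11), the inner product of their $j$th factors is at most $C\varepsilon^22^{-l_j(2s+1)}(1+|W_j|/\sqrt L)$ in absolute value. For small $\varepsilon$ it follows that

$$n\gamma|\langle g,g'\rangle|\le C\varepsilon^4(\sqrt L+|W_1|)(\sqrt L+|W_2|)\le\tfrac14(2L+W_1^2+W_2^2).$$

Given the levels, $W_1$ and $W_2$ are independent normalized sums of signs, so $Ee^{W_j^2/4}\le\sqrt2$. The levels coincide with probability at most $C/\log n$. Thus

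$$\chi^2(\mathbb P_+,\mathbb P_0)\le o(1)+Ce^{L/2}/\log n\to0.$$

The same holds for the mixture $\mathbb P_-$ obtained by replacing $g$ with $-g$. So the total variation distance between $\mathbb P_+$ and $\mathbb P_-$ tends to zero, while their targets are opposite numbers of the size given in (12). The sign of any estimator defines a test between the two mixtures, and its error probabilities sum to at least $1-o(1)$. This proves (a).

Part (b) is the usual two-point argument (Stone, 1980). Fix factors in $\frac12\mathcal H$ with $h_j(x^j)\ne0$, and replace $h_1$ by $h_1\pm\varepsilon\psi_{1l}$, where $2^l\asymp n^{1/(2s+1)}$. Both resulting models lie in $\mathcal P_S(c)$ for small $c$. Their targets differ by at least $cn^{-s/(2s+1)}$, and their Kullback–Leibler divergence is at most $Cn2^{-l(2s+1)}\le C$. □

### Proof of Theorem 4

Put $n_*=n\lambda_n^2$, $b=C_bn_*^{-1/5}$, $\chi=\omega t$ and $c_*=\langle H,\chi\rangle=\int t^2\omega>0$.

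*The estimated weights.* Theorem 1 gives $\langle\hat g_a,\bigotimes\nu_i\rangle=\lambda_n+O_p(n^{-1/2})$. Hence $\hat n_a/n_*\to1$ and $\hat b_a/b\to1$ in probability. Continuity of dilations in $L^2$ then gives $\|K^0_{\hat b_a}-K_b\|=o_p(b^{-1/2})$.

With probability tending to one, the level $l$ used for $\hat H_a$ is within one of a deterministic integer $l_n\to\infty$ with $2^{l_nr}\asymp n_*^{1/2}$. By Theorem 1, the projection of $\hat g_a-g$ at level $l_n+1$ has squared norm $O_p(n_*^{1/2}/n)=o_p(\lambda_n^2)$. The projections are nested, so

$$\Big\|\lambda_n^{-1}\Big(\bigotimes_{i\in S}P_l\Big)\hat g_a-h_j\otimes H\Big\|=o_p(1).$$

The limiting kernel has rank one. After multiplication by $\pm\|H\|$, which leaves (3) unchanged, $\hat H_a$ therefore converges to $H$ in $L^2$, in probability.

Continuity of $f$ and Hoeffding's inequality make $\hat f$ uniformly consistent. With Lemma 5, this gives $\|\hat\omega-\omega\|_\infty=o_p(1)$. The weighted projection on $\mathcal N_j$ is $(P_{\mathcal N_j}\omega|_{\mathcal N_j})^{-1}P_{\mathcal N_j}\omega$. It is continuous in $\omega$ for the supremum norm, since $\omega$ is bounded away from zero. Hence $\|\hat\chi_a-\chi\|=o_p(1)$.

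*The ratio.* By construction $\hat\chi_a\perp\mathcal N_j$. For every function $v$ of $x^j$ with integral zero, we therefore have the exact identity

$$\langle g,v\otimes\hat\chi_a\rangle=\lambda_n\langle h_j,v\rangle\langle H,\hat\chi_a\rangle.$$

The pair $(\hat b_a,\hat\chi_a)$ does not depend on block $a+1$. By Theorem 1, the $a$th denominator in (3) is $\lambda_n\langle H,\hat\chi_a\rangle\{1+O_p(n_*^{-1/2})\}$. Apply Theorem 1 to the numerator as well, and expand $\langle h_j,K_{\hat b_a}\rangle$ by Taylor's theorem. The $a$th ratio then equals

$$h_j(u)+\tfrac12b^2A_Kh_j''(u)+\frac{\langle\xi_{a+1},K_b\otimes\chi\rangle}{\lambda_nc_*}+o_p(n_*^{-2/5}).\tag{13}$$

*The noise term.* Put $\phi_n=K_b\otimes t$, so that $\|\phi_n\|\asymp b^{-1/2}$. We claim that

$$\|\phi_n-P_V\phi_n\|=o(b^{-1/2}).\tag{14}$$

Choose $l$ with $2^l\asymp n^{1/4}$. Since $b\ge cn^{-1/5}$, we have $2^lb\to\infty$, and so $\|K_b-P_lK_b\|=o(b^{-1/2})$. The function $t$ belongs to $\mathcal N_j\oplus L_0^2(S\setminus\{j\})$. Truncate its expansion at total level $J-l$. As $J-l\to\infty$, the truncation converges to $t$ in $L^2$. Its product with $P_lK_b$ belongs to $V$, which proves (14).

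By Lemma 5 and uniform continuity, $F'(\tilde g(x))^2f(x)-\omega(z)=o_p(1)$ uniformly over $|x^j-u|\le b$. Together with (14), this yields

$$\|GP_V\phi_n-P_V(K_b\otimes\chi)\|=o_p(b^{-1/2}).$$

By (6), the function $\hat\phi=\hat G^{-1}P_V(K_b\otimes\chi)$ satisfies $\|\hat\phi-P_V\phi_n\|=o_p(b^{-1/2})$. The same bound holds in the empirical norm of the block, because $\hat G$ is bounded in probability and the $w_i$ are bounded away from zero. By Markov's inequality, (14) also holds in probability for the empirical norm.

The function $\hat\phi$ depends only on $I_0$ and the covariates of the block. A conditional variance bound in (7) now gives

$$\langle\xi_a,K_b\otimes\chi\rangle=\frac1m\sum_{i\in I_a}\phi_n(X_i)F'(g_\infty(X_i))U_i'+o_p((nb)^{-1/2}).\tag{15}$$

*The limit.* Splitting according to whether $|t|>\sqrt n$, we obtain

$$bE[\phi_n(X)^2(U-U')^2]\le C\int t^21\{|t|>\sqrt n\}+Cnb^{-1}E(U-U')^2\to0.$$

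Therefore, by continuity,

$$bE\big[\phi_n(X)^2F'(g_\infty(X))^2U'^2\big]\to B_K\int t(z)^2\sigma^2(u,z)\omega(z)\,dz.$$

Since $|U'|\le2\log^2n$, the Lindeberg expression for the normalized summands in (15) is at most

$$C\int t^21\{|t|>c\sqrt{nb}/\log^2n\},$$

where $c$ depends on the Lindeberg threshold. This tends to zero. Average (13) over the three blocks, use $3m/n\to1$, and apply the Lindeberg–Feller theorem to obtain the stated limit.

Finally, let $\phi_n^*$ be the function associated with another pair $(j^*,u^*)$. If $j^*=j$, the supports of $\phi_n$ and $\phi_n^*$ are eventually disjoint. If $j^*\ne j$, the Cauchy–Schwarz inequality gives

$$b\int|\phi_n\phi_n^*|\le C\Big(\int t^21\{|x^{j^*}-u^*|\le b\}\,dz\Big)^{1/2}\to0.$$

The limiting covariances vanish in both cases, and the Cramér–Wold device gives joint convergence to independent limits. □

## References

[1] Bachmayr, M., W. Dahmen, R. DeVore, and L. Grasedyck (2014). "Approximation of High-Dimensional Rank One Tensors," *Constructive Approximation*, 39, 385–395.

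[2] Cai, T.T., and M.G. Low (2004). "Minimax Estimation of Linear Functionals over Nonconvex Parameter Spaces," *Annals of Statistics*, 32, 552–576.

[3] Daubechies, I. (1988). "Orthonormal Bases of Compactly Supported Wavelets," *Communications on Pure and Applied Mathematics*, 41, 909–996.

[4] Donoho, D.L., and R.C. Liu (1991). "Geometrizing Rates of Convergence, III," *Annals of Statistics*, 19, 668–701.

[5] Fan, J., W. Härdle, and E. Mammen (1998). "Direct Estimation of Low-Dimensional Components in Additive Models," *Annals of Statistics*, 26, 943–971.

[6] Goreinov, S.A., and E.E. Tyrtyshnikov (2001). "The Maximal-Volume Concept in Approximation by Low-Rank Matrices," *Contemporary Mathematics*, 280, 47–51.

[7] Horowitz, J.L., and E. Mammen (2004). "Nonparametric Estimation of an Additive Model with a Link Function," *Annals of Statistics*, 32, 2412–2443.

[8] Horowitz, J.L., and E. Mammen (2007). "Rate-Optimal Estimation for a General Class of Nonparametric Regression Models with Unknown Link Functions," *Annals of Statistics*, 35, 2589–2619.

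[9] Ingster, Yu.I., and I.A. Suslina (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*, Springer.

[10] Lepski, O., and N. Serdyukova (2014). "Adaptive Estimation under Single-Index Constraint in a Regression Model," *Annals of Statistics*, 42, 1–28.

[11] Lin, Y. (2000). "Tensor Product Space ANOVA Models," *Annals of Statistics*, 28, 734–755.

[12] Linton, O.B., and J.P. Nielsen (1995). "A Kernel Method of Estimating Structured Nonparametric Regression Based on Marginal Integration," *Biometrika*, 82, 93–100.

[13] Ponomareva, M. (2009). "Nonparametric Estimation of an Additive Model with Cross-Terms and a Known Link Function," working paper, Northwestern University.

[14] Rebelles, G. (2015). "Pointwise Adaptive Estimation of a Multivariate Density under Independence Hypothesis," *Bernoulli*, 21, 1984–2023.

[15] Serdyukova, N. (2026). "Pointwise Minimax Lower Bounds under a Multi-Index Constraint: The Price of an Unknown Orientation," arXiv:2610.19208.

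[16] Sperlich, S., D. Tjøstheim, and L. Yang (2002). "Nonparametric Estimation and Testing of Interaction in Additive Models," *Econometric Theory*, 18, 197–251.

[17] Stone, C.J. (1980). "Optimal Rates of Convergence for Nonparametric Estimators," *Annals of Statistics*, 8, 1348–1360.

[18] Xia, D., and M. Yuan (2021). "Statistical Inferences of Linear Forms for Noisy Matrix Completion," *Journal of the Royal Statistical Society, Series B*, 83, 58–77.
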